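# The least Sharpe ratio needed to reach a prescribed wealth distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which terminal wealth distributions can be reached by trading from an arbitrary initial distribution, in a market with deterministic coefficients. We run the fixed-point iteration for Bass martingales on two distributions that need not be in convex order. The iterates then travel, and we prove that the target is attainable if and only if their speed does not exceed the Sharpe ratio of the market. Their limiting profile gives a feedback strategy. We deduce the least cash input and the largest cash saving, and we characterize the efficient targets, each of which is reached by exactly one wealth process. Examples are solved in closed form.

## 1 Introduction

Since Markowitz (1952), portfolio theory has described what an investor can achieve by a frontier of means and variances. For an investor who specifies her whole terminal distribution and starts from a known amount, the frontier was found by Dybvig (1988): in a complete market, each distribution has a lowest price, given by one integral. This formula underlies the Distribution Builder of Sharpe et al. (2000), the theory of cost-efficient payoffs (Bernard et al. 2014), and the recovery of a utility function from a chosen distribution (Bernard et al. 2015). Carr and Sturm (2026) study a similar question for the sale of an asset.

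Guo, Langrené, Loeper and Ning (2020) recast the problem as the transport of an initial distribution $\rho_0$ to a target $\bar\rho_1$. They observed that some targets are out of reach and that others waste money, and they treated both cases numerically by adding or withdrawing cash. They did not give a criterion for either case. A random initial wealth appears as soon as targets are set at two dates, or one target is set for a member drawn at random from a group of savers. Dybvig's formula no longer settles the question, because the target must first be split among the initial wealth levels, and each level must pay for its own share.

Without a risk premium the answer is classical. Wealth is then a martingale, and by Strassen (1965) the target is attainable exactly when it dominates $\rho_0$ in convex order. A canonical solution is made of Bass martingales (Bass 1983; Backhoff-Veraguas et al. 2020, 2023). Conze and Henry-Labordère (2021) compute these by iterating

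$$F_{n+1}=R_0\circ\Big(\varphi*\big(q_1\circ(\varphi*F_n)\big)\Big),\tag{1}$$

where $R_0$ is the distribution function of $\rho_0$, $q_1$ is the quantile function of $\bar\rho_1$, and $\varphi$ is the standard normal density. Convergence has been studied by Acciaio et al. (2023), Hasenbichler et al. (2026) and Acciaio and Marini (2026), for marginals in convex order. With a risk premium, transport duality (Tan and Touzi 2013; Gozlan et al. 2017) leads to one inequality for every test function, which is not a condition that one can check directly.

We show that (1) also solves the problem with a risk premium, although it contains no market parameter and in general has no fixed point. Start it from a point mass and let $a_n$ be the quantile function of $F_n$. The limit $\vartheta(u)=-\lim_n a_n(u)/n$ exists at almost every level $u$ where the quantiles of $\rho_0$ and $\bar\rho_1$ differ. Our main theorem states that, in a market with Sharpe ratio $\theta$,

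$$\bar\rho_1\text{ is attainable from }\rho_0\quad\Longleftrightarrow\quad|\vartheta(u)|\le\theta\ \text{ at almost all these levels.}$$

We assume finite second moments and the support condition under which (1) is well defined. The latter is removed by smoothing the target. Dybvig's formula is the case of a point mass $\rho_0$, and Bass martingales are the case of zero speed.

The recursion (1) resembles the population models of Weinberger (1982). To pass to the limit we borrow the stretching argument of Kolmogorov, Petrovskii and Piskunov (1937), which Ducrot et al. (2014) used to obtain stacks of travelling fronts. The new step is to identify the speed of the fronts with the least Sharpe ratio over all trading strategies.

Section 2 sets up the problem, and Section 3 proves the criterion. Section 4 treats cash input, cash saving and efficient targets. Section 5 gives an algorithm with error bounds, and Section 6 contains examples.

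## 2 Problem Formulation

Let $\mathcal P$ be the set of probability measures on $\mathbb R$ with finite second moment, equipped with the Wasserstein distance $\mathcal W_2$. For $m\in\mathcal P$, we write $R_m$ for its distribution function and $q_m$ for its left-continuous quantile function. For $\rho_0,\bar\rho_1\in\mathcal P$ these are abbreviated to $R_0,q_0$ and $R_1,q_1$. The variable $N$ is standard normal, with distribution function $\Phi$, and $U$ is uniform on $(0,1)$ and independent of $N$. The words increasing and decreasing are used in the weak sense.

The market has a risk-free asset with zero interest and $d$ risky assets, driven by a $d$-dimensional Brownian motion $W$ on a filtered probability space. The drift $\mu_t$ and the invertible volatility matrix $\sigma_t$ are deterministic, and $\nu_t=\sigma_t^{-1}\mu_t$ is bounded. The Sharpe ratio over the horizon $[0,1]$ and the pricing kernel are

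$$\theta=\Big(\int_0^1\|\nu_t\|^2dt\Big)^{1/2},\qquad \xi=\exp\Big(-\int_0^1\nu_t^\top dW_t-\frac{\theta^2}2\Big).$$

Under $\mathbb Q=\xi\cdot\mathbb P$, the process $\tilde W_t=W_t+\int_0^t\nu_s\,ds$ is a Brownian motion. When $\theta>0$ we put $N_\nu=\theta^{-1}\int_0^1\nu_t^\top dW_t$.

The initial wealth $X_0$ is $\mathcal F_0$-measurable with law $\rho_0$. A *strategy* is a triple $(H,C,I)$, and its wealth follows

$$dX_t=H_t^\top d\tilde W_t-dC_t+dI_t.\tag{2}$$

Here $H_t$ is $\sigma_t^\top$ times the vector of amounts held in the risky assets. It is progressively measurable, with $\mathbb E\int_0^1\|H_t\|^2dt<\infty$. The accumulated cash saving $C$ and cash input $I$ are adapted, right-continuous, increasing and square integrable, and they start from zero. As in Problem 1 of Guo et al. (2020), leverage is not bounded.

### 2.1 Attainable and efficient targets

**Definition 1.** A strategy *reaches* the target if $X_1\sim\bar\rho_1$. It does so *with saving only* if $I=0$, and *with input only* if $C=0$. The target is *attainable* if it can be reached with $C=I=0$. It is *efficient* if it can be reached with saving only, and no other law with this property dominates it in first-order stochastic dominance.

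For $s\in\mathbb R$ and $m\in\mathcal P$, define

$$P_s(m)=\mathbb E\big[q_m(\Phi(N-s))\big]=\int_{\mathbb R}\big(\mathbf 1_{y\ge0}-g_s(R_m(y))\big)\,dy,\qquad g_s(v)=\Phi(\Phi^{-1}(v)+s).$$

Then $P_\theta$ is Dybvig's price, and $g_s$ is the distortion of Wang (2000). A Gaussian change of measure and the Cauchy–Schwarz inequality give

$$\mathbb E\big|q_m(\Phi(N-s))-q_{m'}(\Phi(N-s))\big|\le e^{s^2/2}\,\mathcal W_2(m,m').\tag{3}$$

With $m'=\delta_0$, this justifies the uses of Fubini's theorem below. The map $s\mapsto P_s(m)$ is continuous, and it is strictly decreasing unless $m$ is a point mass. Moreover

$$g_s'(\Phi(z))=e^{-sz-s^2/2}.\tag{4}$$

For $s>0$, therefore, $g_s$ is strictly concave. Hence $P_s$ is strictly convex and $P_{-s}$ is concave, and both satisfy Jensen's inequality for mixtures of laws.

The *investor of rank* $u\in(0,1)$ is the investor conditioned on $X_0=q_0(u)$. A *plan* is a measurable family of laws $(m_u)_{u\in(0,1)}$ with $\int_0^1m_u\,du=\bar\rho_1$. Dybvig's argument, applied rank by rank, gives the following reduction.

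**Proposition 1.**

*(i) Suppose a strategy reaches the target, and let $m_u$ be the terminal law of the investor of rank $u$. Then, for a.e. $u$,*

$$P_\theta(m_u)\le q_0(u)+\mathbb E_{\mathbb Q}[I_1-C_1\mid X_0=q_0(u)]\le P_{-\theta}(m_u).$$

*If $\theta>0$, equality on the left forces this investor to receive $X_1=q_{m_u}(\Phi(N_\nu))$.*

*(ii) Let a plan $m$ and a measurable function $p$ depend on $u$ only through $q_0(u)$, and suppose $P_\theta(m_u)\le p(u)\le P_{-\theta}(m_u)$. Then some strategy gives rank $u$ the terminal law $m_u$, with $C_1=(q_0(u)-p(u))^+$ and $I_1=(p(u)-q_0(u))^+$.*

*(iii) The target can be reached with saving only if and only if some plan satisfies $P_\theta(m_u)\le q_0(u)$ a.e. It can be reached with input only if and only if some plan satisfies $q_0(u)\le P_{-\theta}(m_u)$ a.e. It is attainable if and only if one plan satisfies both.*

*Proof.* See Appendix A.1. ∎

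**Problem 1.** Given $\rho_0$ and $\bar\rho_1$, find the Sharpe ratios for which such plans exist, construct one, and decide whether the target is efficient.

### 2.2 Assumptions

Let $J$ be the interior of the convex hull of the support of $\bar\rho_1$. Sections 3 to 5 use one assumption.

**Assumption 1.** $\rho_0(J)=1$. Equivalently, $q_0$ takes its values in $J$.

It holds whenever the target has full support. It also holds for every attainable target without atoms, because then $X_1\in J$ and $X_0=\mathbb E_{\mathbb Q}[X_1\mid X_0]$. Appendix A.2 reduces attainability for an arbitrary pair to this case.

## 3 Attainability

### 3.1 The Recursion

For an increasing function $a:(0,1)\to\mathbb R$, put

$$G_a(z)=\int_0^1\Phi(z-a(u))\,du,\qquad f_a=q_1\circ G_a,\qquad h_a(z)=\mathbb E f_a(z+N).$$

The function $G_a$ is the distribution function of $a(U)+N$, and it is a homeomorphism from $\mathbb R$ onto $(0,1)$. So the laws $m^a_u$ of $f_a(a(u)+N)$ form a plan. For $y\in J$ let $b_a(y)=G_a^{-1}(R_1(y))$. Since $f_a(z)\le y$ if and only if $z\le b_a(y)$,

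$$R_{m^a_u}(y)=\Phi(b_a(y)-a(u)),\qquad P_s(m_u^a)=h_a(a(u)-s).\tag{5}$$

Monotonicity of $a$ gives $u\Phi(z)\le G_a(a(u)+z)\le1-(1-u)\Phi(-z)$. Also $q_1(v)^2\min(v,1-v)\le K^2$, where $K^2$ is the second moment of $\bar\rho_1$. Thus, uniformly in $a$,

$$|f_a(a(u)+z)|\le K\big(u(1-u)\,\Phi(-|z|)\big)^{-1/2}.\tag{6}$$

The right side is integrable against $du\,\varphi(z+s)\,dz$ for every $s$. In particular $h_a$ is finite and continuous. As $f_a$ is increasing and not constant, $h_a$ is an increasing homeomorphism from $\mathbb R$ onto $J$. We may therefore define

$$Ta=h_a^{-1}\circ q_0,\qquad a_0=0,\qquad a_{n+1}=Ta_n,\qquad s_n=a_n-a_{n+1}.\tag{7}$$

This is (1), written for quantile functions. Put $p_n(u,s)=P_s(m_u^{a_n})$. By (5) and (7),

$$q_0(u)-p_n(u,s)\ \text{ has the sign of }\ s-s_n(u).\tag{8}$$

So the displacement $s_n(u)$ is the signed Sharpe ratio at which rank $u$ can exactly pay for its share of the $n$-th plan.

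We shall use the following elementary fact twice.

**(S)** *Let $\psi$ be integrable on an open interval, have the sign of an increasing function, and satisfy $\int\psi\ge0$. Then $\int w\psi\ge0$ for every positive increasing $w$.*

Indeed, if $\psi$ changes sign at $r_0$, then $w\psi\ge w(r_0)\psi$. Otherwise $\psi\ge0$ a.e.

The next lemma is the stretching argument of Kolmogorov et al. (1937), in the form that we need.

**Lemma 1.** *If $a$ and $\tilde a-a$ are increasing, then $T\tilde a-Ta$ is increasing. Consequently each $s_n$ is decreasing in $u$.*

*Proof.* Let $(M,c)$ be either $(G_a,a)$ or $(h_a,b_a)$, and let $(\tilde M,\tilde c)$ be the same pair for $\tilde a$. In both cases

$$M(z)-\tilde M(\tilde z)=\int\big[\Phi(z-c(r))-\Phi(\tilde z-\tilde c(r))\big]\,dr.\tag{9}$$

The integral is over $(0,1)$ or $J$ respectively, and it converges absolutely. For $h_a$, this follows from $\mathbb P(f_a(z+N)>y)=\Phi(z-b_a(y))$.

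Suppose that $\tilde c-c$ is increasing and $M(z)=\tilde M(\tilde z)$. The integrand $\psi$ in (9) then has integral zero and has the sign of $z-\tilde z+\tilde c-c$. For $t>0$, concavity of $g_t$, (4) and (S) give

$$M(z+t)-\tilde M(\tilde z+t)\ge\int e^{t(c(r)-z)-t^2/2}\,\psi(r)\,dr\ge0.$$

This says that $\tilde M^{-1}-M^{-1}$ is increasing.

The first case shows that $b_{\tilde a}-b_a$ is increasing. The second then shows that $h_{\tilde a}^{-1}-h_a^{-1}$ is increasing, and hence so is $T\tilde a-Ta$. The last claim follows by induction, because $a_1-a_0=a_1$ is increasing. ∎

### 3.2 The Limiting Plan

By Lemma 1, the gap $a_n(u')-a_n(u)$ increases with $n$ when $u<u'$. Hence

$$\Delta(u,u')=\lim_n\big(a_n(u')-a_n(u)\big)\in[-\infty,\infty]$$

exists for all $u,u'$. Call two ranks equivalent if this limit is finite. The classes are intervals. The interiors $B_k=(l_k,r_k)$ of the classes of positive length are called *blocks*. In statements about the limit, we discard the countably many ranks that are endpoints of blocks or discontinuities of $q_1$.

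Fix $u_k\in B_k$ and define

$$a^k=\Delta(u_k,\cdot),\qquad G^k(z)=l_k+\int_{B_k}\Phi(z-a^k(u))\,du,\qquad f^k=q_1\circ G^k,\qquad h^k(z)=\mathbb Ef^k(z+N).$$

Set $Y(u,z)=f^k(a^k(u)+z)$ for $u\in B_k$, and $Y(u,z)=q_1(u)$ if $u$ lies in no block. Let $m^*_u$ be the law of $Y(u,N)$, and let $p(u,s)=P_s(m_u^*)$.

A rank is *idle* if $m^*_u=\delta_{q_0(u)}$, and *active* otherwise. A *trading block* is a block on which $q_1$ is not constant. For such a block, $h^k$ is a homeomorphism from $\mathbb R$ onto $J_k=(q_1(l_k+),q_1(r_k-))$. Finally, let

$$D=\{u:\ q_0(u)\ne q_1(u)\}.$$

**Lemma 2.**

*(i) The family $m^*$ is a plan that depends on $u$ only through $q_0(u)$, and $p_n(u,s)\to p(u,s)$.*

*(ii) At each active rank, the speed*

$$\vartheta(u)=\lim_n s_n(u)=-\lim_n\frac{a_n(u)}n\in[-\infty,\infty]$$

*exists, and $q_0(u)-p(u,s)$ has the sign of $s-\vartheta(u)$. The speed is decreasing in $u$, and equivalent active ranks have the same speed.*

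*(iii) All ranks of a trading block are active, and their speed $\vartheta_k$ has the sign of $\int_{B_k}(q_1-q_0)\,du$. If it is finite, then*

$$h^k(a^k(u)-\vartheta_k)=q_0(u),\qquad u\in B_k.\tag{10}$$

*Active ranks outside the trading blocks have infinite speed.*

*(iv) All ranks in $D$ are active. A constant bound on $\vartheta$ holds a.e. on $D$ if and only if it holds at a.e. active rank.*

*Proof.* (i) By bounded convergence,

$$G_{a_n}(a_n(u)+z)\to\int_0^1\Phi(z-\Delta(u,u'))\,du'.$$

The limit equals $G^k(a^k(u)+z)$ if $u\in B_k$, and it equals $u$ if $u$ lies in no block. Hence $f_{a_n}(a_n(u)+z)\to Y(u,z)$ for all but countably many $z$. It follows that $Y(U,N)\sim\bar\rho_1$, and (6) gives the convergence of prices. Each $a_n(u)$ depends only on $q_0(u)$, so the same is true of $m_u^*$.

(ii) At an active rank, $s\mapsto q_0(u)-p(u,s)$ is either continuous and strictly increasing, or a nonzero constant. It therefore has the sign of $s-\vartheta(u)$ for a unique $\vartheta(u)\in[-\infty,\infty]$. By (i) and (8), $s_n(u)\to\vartheta(u)$. The averages $-a_n(u)/n$ have the same limit. Monotonicity comes from Lemma 1. If $\Delta(u,u')$ is finite, then $s_n(u)-s_n(u')$ is the increment of a convergent sequence, so it tends to zero.

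(iii) On a trading block, $m^*_u$ is not a point mass, so $u$ is active. Given $U\in B_k$, the variable $G^k(a^k(U)+N)$ is uniform on $B_k$. Thus $Y(U,N)$ and $q_1(U)$ have the same conditional law, and

$$\int_{B_k}(q_1-q_0)\,du=\int_{B_k}\big(p(u,0)-q_0(u)\big)\,du.$$

This has the sign of $\vartheta_k$. Equation (10) is $p(u,\vartheta_k)=q_0(u)$. Outside the trading blocks, $m_u^*=\delta_{q_1(u)}$, so $p(u,\cdot)$ is constant and an active rank has infinite speed.

(iv) Outside the trading blocks, a rank is active exactly when it lies in $D$. It remains to show that each trading block meets $D$ in a set of positive measure. Otherwise $\vartheta_k=0$ by (iii), so $\mathbb E[Y(U,N)\mid U]=q_1(U)$ on $\{U\in B_k\}$. On this event $Y(U,N)$ and $q_1(U)$ have the same second moment, so they are equal. This is impossible, since $m^*_u$ is not a point mass. ∎

Equation (10) describes a travelling wave of the recursion. When $\vartheta_k=0$, it is the fixed-point equation of a Bass martingale.

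### 3.3 The Speed Criterion

By Lemma 2, the plan $m^*$ is affordable when $\vartheta\le\theta$. We must show that no other plan is affordable at a lower Sharpe ratio. We begin by observing that $m^a$ minimizes a weighted total price.

**Lemma 3.** *Let $\theta>0$, and let $a$ be increasing and bounded. For every plan $m$,*

$$\int_0^1e^{-\theta a(u)}\big(P_\theta(m_u)-P_\theta(m^a_u)\big)\,du\ge0.$$

*Proof.* For $y\in J$, concavity of $g_\theta$, (4) and (5) give

$$e^{-\theta a(u)}\big[g_\theta(R_{m_u^a}(y))-g_\theta(R_{m_u}(y))\big]\ge e^{-\theta b_a(y)-\theta^2/2}\big[R_{m^a_u}(y)-R_{m_u}(y)\big].$$

The right side integrates to zero in $u$, because both families are plans. Almost all the laws involved are carried by the closure of $J$, so integration over $y\in J$ gives the claim. ∎

In general the weights $e^{-\theta a_n}$ need not be integrable, and they degenerate as the blocks separate. We therefore truncate them and consider the inequalities

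$$\int_0^1e^{-\theta(a_n(u)-c)^+}\big(q_0(u)-p_n(u,\theta)\big)\,du\ge0\qquad\text{for all }n\ge0,\ c\in\mathbb R.\tag{11}$$

**Lemma 4.** *Fix the target and $\theta>0$. Let $q_0^j$ and $q_0$ be initial quantile functions with values in $J$, and suppose $q_0^j\to q_0$ a.e. and in $L^1$. If (11) holds for every $q_0^j$, then it holds for $q_0$.*

*Proof.* Let $a_{n,j}$ be the iterates for $q_0^j$. Suppose that $a_{n,j}\to a_n$ a.e., as is true for $n=0$. Then $G_{a_{n,j}}\to G_{a_n}$ pointwise, so $f_{a_{n,j}}\to f_{a_n}$ off a countable set. Applying (6) at one rank where $a_{n,j}$ converges, we obtain $h_{a_{n,j}}\to h_{a_n}$ by dominated convergence.

These functions are increasing homeomorphisms onto $J$, so they and their inverses converge locally uniformly. Hence $a_{n+1,j}\to a_{n+1}$ a.e., and the prices $h_{a_{n,j}}(a_{n,j}-\theta)$ converge a.e. to $p_n(\cdot,\theta)$. By induction this holds for every $n$. By (6), the prices also converge in $L^1$. The weights in (11) are at most one, so the inequality passes to the limit. ∎

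**Theorem 1 (Speed criterion).** *Let $\theta\ge0$.*

*(a) The target can be reached with saving only if and only if $\vartheta\le\theta$ a.e. on $D$. For $\theta>0$, this is also equivalent to (11).*

*(b) It can be reached with input only if and only if $\vartheta\ge-\theta$ a.e. on $D$.*

*(c) It is attainable if and only if*

$$\theta\ \ge\ \theta^*:=\operatorname*{ess\,sup}_{u\in D}\ \lim_{n\to\infty}\frac{|a_n(u)|}{n},$$

*where $\theta^*=0$ if $D$ is null.*

*In each case the plan $m^*$, which does not depend on the market, satisfies the corresponding condition of Proposition 1(iii).*

*Proof.* We take $\theta>0$ in the first two steps.

*Step 1: a plan with $P_\theta(m_u)\le q_0(u)$ a.e. implies (11).* Suppose first that $q_0$ takes finitely many values, so that $a_n$ is bounded. Let

$$\psi(u)=e^{-\theta a_n(u)}\big(q_0(u)-p_n(u,\theta)\big).$$

Lemma 3 gives $\int\psi\ge0$. By (8), $\psi$ has the sign of $\theta-s_n$, which is increasing by Lemma 1. Applying (S) with $w=e^{\theta\min(a_n,c)}$ gives (11).

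For general $q_0$, let $q^j_0$ and $m^j$ be the averages of $q_0$ and $m$ over the dyadic intervals of length $2^{-j}$. Then $m^j$ is a plan, and $P_\theta(m_u^j)\le q_0^j(u)$ by Jensen's inequality. Each $q^j_0$ is increasing and takes finitely many values, all in $J$. Since $q_0^j\to q_0$ a.e. and in $L^1$, Lemma 4 applies.

*Step 2: (11) implies $\vartheta\le\theta$ at a.e. active rank.* Suppose that the set $E$ of active ranks with $\vartheta>\theta$ has positive measure. Choose $u_0\in E$ such that $E\cap(0,u_0)$ has positive measure. Take $c=a_n(u_0)$ in (11) and let $n\to\infty$. Lemma 2(i) and (6) give

$$\int_0^1e^{-\theta\Delta(u_0,u)^+}\big(q_0(u)-p(u,\theta)\big)\,du\ge0.\tag{12}$$

The weight vanishes unless $u\le u_0$ or $u$ is equivalent to $u_0$. If such a rank is idle, the integrand is zero. If it is active, then $\vartheta(u)\ge\vartheta(u_0)>\theta$, and the integrand is strictly negative by Lemma 2(ii). This happens on all of $E\cap(0,u_0)$, which contradicts (12).

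*Step 3: proof of (a).* Steps 1 and 2 give necessity for $\theta>0$. If a plan satisfies $P_0(m_u)\le q_0(u)$, it also satisfies $P_\varepsilon(m_u)\le q_0(u)$ for every $\varepsilon>0$. So necessity extends to $\theta=0$.

Conversely, suppose $\vartheta\le\theta$ a.e. on $D$. Parts (ii) and (iv) of Lemma 2 give $P_\theta(m^*_u)\le q_0(u)$ at a.e. active rank, and equality holds at idle ranks.

*Step 4: proof of (b) and (c).* Reflect both distributions through the origin. This replaces $(H,C,I)$ by $(-H,I,C)$. Off a countable set, it replaces $q_i(u)$ by $-q_i(1-u)$ and $a_n(u)$ by $-a_n(1-u)$. Hence (a) gives the necessity in (b). If $\vartheta\ge-\theta$ a.e. on $D$, Lemma 2 gives $q_0(u)\le P_{-\theta}(m_u^*)$ a.e., which proves sufficiency.

An attainable target satisfies both speed bounds. Conversely, if both hold, then the single plan $m^*$ satisfies both inequalities of Proposition 1(iii). ∎

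When $\theta>0$, an unattainable target is thus detected after finitely many iterations, through the failure of (11) or of its reflection.

**Corollary 1.** *Every attainable target is attained by a feedback strategy $H_t=\mathsf H(t,X_t)$.*

*Proof.* By Theorem 1 and Lemma 2, a.e. active rank lies in a trading block with $|\vartheta_k|\le\theta$. Choose a unit vector $e^k\in L^2([0,1];\mathbb R^d)$ with $\int_0^1\nu_t^\top e^k_t\,dt=\vartheta_k$. Put $\tau_k(t)=\int_t^1\|e_s^k\|^2ds$ and $h_t^k(z)=\mathbb Ef^k(z+\sqrt{\tau_k(t)}\,N)$. For an investor of rank $u\in B_k$, define

$$Z_t=(h^k)^{-1}(X_0)+\int_0^t(e^k_s)^\top d\tilde W_s,\qquad X_t=h^k_t(Z_t).$$

Idle investors hold cash.

By (10), $Z_1=a^k(u)+\int_0^1(e^k_s)^\top dW_s$, so rank $u$ has the terminal law $m_u^*$. Since $X_t=\mathbb E_{\mathbb Q}[X_1\mid\mathcal F_t]$, this is the square-integrable replicating portfolio of Appendix A.1.

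While $\tau_k(t)>0$, the map $h^k_t$ is a smooth increasing bijection onto $J_k$, and Itô's formula gives

$$H_t=(h^k_t)'\big((h_t^k)^{-1}(X_t)\big)\,e^k_t.$$

Once $\tau_k(t)=0$, the wealth stays at a point of the closure of $J_k$. The open intervals $J_k$ are disjoint, and the wealth $q_1(u)$ of an idle investor lies in none of them. So we may define $\mathsf H(t,x)$ by the last formula when $x\in J_k$ and $\tau_k(t)>0$, and by zero elsewhere. ∎

The lower bound $\theta^*$ also holds for random coefficients, including the wealth-dependent ones allowed by Guo et al. (2020).

**Corollary 2.** *Let $\nu$ be any progressively measurable process with $\int_0^1\|\nu_t\|^2dt\le\theta^2$ a.s., for a constant $\theta\ge0$. If a strategy with $C=I=0$ reaches the target, then $\theta\ge\theta^*$.*

*Proof.* We may assume $\theta>0$. With $N$ independent of $\mathcal F_1$, put

$$\theta\hat N=\int_0^1\nu_t^\top dW_t+\Big(\theta^2-\int_0^1\|\nu_t\|^2dt\Big)^{1/2}N.$$

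For real $\lambda$, the variable $\mathbb E[e^{\lambda\theta\hat N-\lambda^2\theta^2/2}\mid\mathcal F_1]$ is the terminal value of the exponential martingale of $\lambda\int\nu^\top dW$. Thus $\hat N$ is standard normal and independent of $X_0$. Taking $\lambda=-1$ gives $\mathbb E[e^{-\theta\hat N-\theta^2/2}X_1\mid X_0]=X_0$. The proof of Proposition 1(i), with $\hat N$ in place of $N_\nu$, yields a plan that satisfies both price inequalities. Theorem 1 now applies. ∎

## 4 Cash Flows and Efficient Targets

In this section $\theta>0$, and cash flows are measured by their market values $\mathbb E_{\mathbb Q}[I_1]$ and $\mathbb E_{\mathbb Q}[C_1]$. Call an integrable function $p$ on $(0,1)$ a *budget* if some plan satisfies $P_\theta(m_u)\le p(u)$ a.e. The constant $\bar p=P_\theta(\bar\rho_1)\in J$ is a budget. By Jensen's inequality, every budget has integral at least $\bar p$.

Define the lowest floor and the lowest cap by

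$$\kappa_-=\inf\{\kappa:\ q_0\vee\kappa\text{ is a budget}\},\qquad\kappa_+=\inf\{\kappa:\ q_0\wedge\kappa\text{ is a budget}\}.$$

Then $-\infty\le\kappa_-\le\bar p\le\kappa_+\le\infty$. Each is found by a search over one parameter, since Theorem 1(a) decides whether $q_0\vee\kappa$ (for $\kappa\le\bar p$) or $q_0\wedge\kappa$ (for $\kappa\ge\bar p$) is a budget.

**Lemma 5.** *Let $p$ be a budget and $\kappa\in\mathbb R$. If $p\le q_0$ and $\int p=\int q_0\wedge\kappa$, then $q_0\wedge\kappa$ is a budget. If $p\ge q_0$ and $\int p=\int q_0\vee\kappa$, then $q_0\vee\kappa$ is a budget.*

*Proof.* Let $\tilde p=q_0\wedge\kappa$. For $y\le\kappa$ we have $(y-\tilde p)^+\le(y-p)^+$. For $y>\kappa$ we have $\int(y-\tilde p)^+=y-\int p\le\int(y-p)^+$. So $\tilde p(U)$ is dominated by $p(U)$ in convex order. The same holds for $\tilde p=q_0\vee\kappa$, by symmetry.

By Strassen (1965), two laws in convex order have a martingale coupling. We can therefore find a uniform variable $U'$ with $\mathbb E[p(U')\mid U]=\tilde p(U)$. If $m$ is a plan for the budget $p$, Jensen's inequality shows that $\tilde m_u=\mathbb E[m_{U'}\mid U=u]$ is a plan for $\tilde p$. ∎

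**Theorem 2 (Cash flows and efficiency).**

*(a) Among all strategies that reach the target, the minimum of $\mathbb E_{\mathbb Q}[I_1]$ is $\mathbb E(\kappa_--X_0)^+$.*

*For (b) and (c), suppose that the target can be reached with saving only.*

*(b) Among the strategies that do so, the maximum of $\mathbb E_{\mathbb Q}[C_1]$ is $\mathbb E(X_0-\kappa_+)^+$. Run (7) with $q_0\wedge\kappa_+$ in place of $q_0$. Then a.e. active rank has speed exactly $\theta$, and every maximizing strategy gives rank $u$ the terminal wealth $Y(u,N_\nu)$.*

*(c) The target is efficient if and only if $X_0\le\kappa_+$ a.s. In that case exactly one wealth process reaches it with saving only, and this process is self-financing. Moreover, all investors of a trading block $B_k$ maximize the expectation of one concave utility function $V_k$, given on $J_k$ by*

$$V_k'(y)=\exp\big(-\theta\,(G^k)^{-1}(R_1(y))\big).$$

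*Proof.* Let $\kappa$ decrease to $\kappa_-$. Theorem 1(a) and Lemma 4 show that $q_0\vee\kappa_-$ is a budget. In the same way $q_0\wedge\kappa_+$ is a budget when $\kappa_+<\infty$. When $\kappa_+=\infty$, this is the hypothesis of (b).

(a) For any strategy that reaches the target,

$$p(u)=q_0(u)+\mathbb E_{\mathbb Q}[I_1\mid X_0=q_0(u)]$$

is a budget, by Proposition 1(i). If $p=q_0$ a.e., then $\kappa_-=-\infty$. Otherwise $\int p=\int q_0\vee\kappa$ for some real $\kappa$, and Lemma 5 gives $\kappa\ge\kappa_-$. In both cases $\mathbb E_{\mathbb Q}[I_1]\ge\mathbb E(\kappa_--X_0)^+$. To attain the bound, apply Proposition 1(ii) to the limiting plan $m^*$ of $q_0\vee\kappa_-$, with $p(u)=P_\theta(m^*_u)$.

(b) Let $\mathcal M$ be the convex set of plans with $P_\theta(m_u)\le q_0(u)$ a.e. For $m\in\mathcal M$, either equality holds a.e., or Lemma 5 applies to $p(u)=P_\theta(m_u)$ for some real $\kappa$. In both cases

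$$\int_0^1P_\theta(m_u)\,du\ge\int_0^1q_0(u)\wedge\kappa_+\,du.\tag{13}$$

By Theorem 1, the limiting plan of the capped distribution satisfies $P_\theta(m^*_u)\le q_0(u)\wedge\kappa_+$. By (13), equality holds a.e., so $\vartheta=\theta$ at a.e. active rank. Furthermore $m^*$ minimizes the left side of (13) over $\mathcal M$. It is the only minimizer, because $P_\theta$ is strictly convex.

For a strategy with $I=0$ and terminal laws $m_u$, Proposition 1(i) and (13) give

$$\mathbb E_{\mathbb Q}[C_1]\le\int_0^1\big(q_0(u)-P_\theta(m_u)\big)\,du\le\mathbb E(X_0-\kappa_+)^+.$$

Equality forces $m=m^*$ and $X_1=Y(u,N_\nu)$. It is attained by Proposition 1(ii).

(c) If $\mathbb P(X_0>\kappa_+)>0$, take a maximizing strategy and leave the savings in the account. The law of $X_1+C_1$ is attainable, dominates the target and differs from it.

Conversely, suppose that a law $\rho'\ne\bar\rho_1$ dominates the target and is reached with saving only, with conditional laws $m_u'$. Take a Markov kernel that sends $\rho'$ to $\bar\rho_1$ and moves mass only downwards, and let $m_u$ be the image of $m'_u$. Then $P_\theta(m_u)\le P_\theta(m_u')\le q_0(u)$, and the first inequality is strict on a set of positive measure. By (13), $\mathbb P(X_0>\kappa_+)>0$.

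For an efficient target, (b) shows that every strategy reaching it with $I=0$ has $C=0$ and is maximizing. This determines $X_1$, and hence $X_t=\mathbb E_{\mathbb Q}[X_1\mid\mathcal F_t]$.

Finally, extend $V_k$ by its limits at the ends of $J_k$, by $-\infty$ further left, and by a constant further right. For $y\in J_k$, we have $f^k(z)\le y$ if and only if $V_k'(y)\le e^{-\theta z}$. So $f^k(z)$ maximizes $V_k(y)-e^{-\theta z}y$ over $y$. When $z=a^k(u)+N_\nu$, we have $e^{-\theta z}=\lambda_u\xi$ for a constant $\lambda_u>0$. If $X_1'$ is any terminal wealth obtained without input, it follows that

$$\mathbb E[V_k(X_1')-V_k(X_1)\mid X_0=q_0(u)]\le\lambda_u\,\mathbb E_{\mathbb Q}[X_1'-X_1\mid X_0=q_0(u)]\le0.\qquad∎$$

So the cheapest input raises the poorest investors to a common floor, and the largest saving lowers the richest to a common cap. If an efficient target is imposed as a hard constraint, the running cost of the transport problem plays no role, because only one wealth process is feasible.

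## 5 Numerical Method

Each step of (7) needs two Gaussian convolutions and one monotone inversion.

> **Algorithm 1.** Set $a_0=0$. For $n=0,1,\dots$:
> 1. Compute $f_{a_n}$ and $h_{a_n}$.
> 2. Set $a_{n+1}=h_{a_n}^{-1}\circ q_0$ and $s_n=a_n-a_{n+1}$.
> 3. Report the interval $[\inf s_n,\sup s_n]$ and the plan $m^{a_n}$.

Every reported plan matches the target exactly. By (8), it can be carried out without cash flows as soon as $\theta\ge\sup|s_n|$.

Acciaio et al. (2023) proved geometric convergence at zero speed, for targets whose density is bounded below on a compact interval. The next result allows any speed and requires no density. We write $\operatorname{osc}=\sup-\inf$.

**Theorem 3 (Error bounds).** *Suppose that the support of $\rho_0$ is a compact subset of $J$.*

*(a) The reported intervals are bounded and nested, and they contain every speed.*

*(b) Suppose that $(0,1)$ is a single block, which is the case if $q_1-q_0$ is strictly increasing. Then $\operatorname{osc}s_n$ tends to zero geometrically, and $a_n+n\vartheta$ converges uniformly at the same rate. For $\theta>0$, the target is efficient if and only if $\theta=\vartheta$.*

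*Proof.* (a) Each $a_n$ is bounded. Write $b_n=b_{a_n}$, $\tilde s_n=b_n-b_{n+1}$ and $\omega(z,z')=\int_0^1\varphi(z+t(z'-z))\,dt$. We apply (9) to the identities $G_{a_n}(b_n)=G_{a_{n+1}}(b_{n+1})$ and $h_{a_n}(a_{n+1})=h_{a_{n+1}}(a_{n+2})$. This gives

$$\int_0^1\omega\big(b_n(y)-a_n(u),\,b_{n+1}(y)-a_{n+1}(u)\big)\,\big(\tilde s_n(y)-s_n(u)\big)\,du=0,$$

$$\int_J\omega\big(a_{n+1}(u)-b_n(y),\,a_{n+2}(u)-b_{n+1}(y)\big)\,\big(s_{n+1}(u)-\tilde s_n(y)\big)\,dy=0.$$

Let $\zeta=\Phi^{-1}\circ R_1$. Since $\inf a_n\le b_n-\zeta\le\sup a_n$, the arguments of $\omega$ lie within

$$L_n=\max_{j=n,n+1}\big(\operatorname{osc}a_j+\sup|s_j|\big)$$

of $\zeta(y)$ in the first integral, and of $-\zeta(y)$ in the second. The second weight is therefore at most a constant, depending on $L_n$, times $\Phi(-|\zeta(y)|)^{3/4}$. This is integrable on $J$, because $\Phi(-|\zeta(y)|)\le K^2/y^2$. So $\tilde s_n(y)$ is an average of $s_n$, and $s_{n+1}(u)$ is an average of $\tilde s_n$. This proves (a).

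(b) Suppose first that $q_1-q_0$ is strictly increasing. Then a.e. rank is active with finite speed, and so lies in a trading block. By (10), $q_0$ maps each block $B_k$ into $J_k$, whence

$$(q_1-q_0)(l_k+)\le0\le(q_1-q_0)(r_k-).$$

If a block $B_k$ lay to the left of a block $B_{k'}$, we would have $q_1<q_0$ on $B_k$ and $q_1>q_0$ on $B_{k'}$. Lemma 2(iii) would give $\vartheta_k<0<\vartheta_{k'}$, although the speed is decreasing. So $(0,1)$ is a single block.

For a single block, (10) shows that the limiting profile $a^1$ is bounded. Since $\operatorname{osc}a_n\le\operatorname{osc}a^1$, the sequence $L_n$ is bounded. Fix a compact interval $J'\subset J$ of positive length. Uniformly in $n$ and $u$, both weights are bounded away from zero for $y\in J'$, and their integrals are bounded above. Hence $s_{n+1}(u)$ is the average of $s_n$ under a probability measure that dominates $\eta$ times Lebesgue measure, for a fixed $\eta>0$. Therefore

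$$\operatorname{osc}s_{n+1}\le(1-\eta)\operatorname{osc}s_n.$$

As $|s_n-\vartheta|\le\operatorname{osc}s_n$, the sequence $a_n+n\vartheta$ converges as claimed.

If the target is efficient, then $\theta=\vartheta$ by Theorem 2. If $\theta=\vartheta$, Lemma 3 with $a=a^1$ shows that every $m\in\mathcal M$ satisfies $P_\theta(m_u)=q_0(u)$ a.e. Then no cash can be saved, and the target is efficient by Theorem 2. ∎

## 6 Examples

### 6.1 Normal distributions

Let $\rho_0=\mathcal N(x_0,v_0)$ and $\bar\rho_1=\mathcal N(x_1,v_1)$, with standard deviations $v_0\ge0$ and $v_1>0$. The iterates have the form $a_n=\alpha_n+\beta_n\Phi^{-1}$, where

$$\beta_{n+1}=\frac{v_0}{v_1}\sqrt{1+\beta_n^2},\qquad\alpha_n-\alpha_{n+1}=\frac{x_1-x_0}{v_1}\sqrt{1+\beta_n^2}.$$

If $v_0<v_1$, this gives $\vartheta=(x_1-x_0)/\sqrt{v_1^2-v_0^2}$. If $v_0=v_1$, then $\beta_n=\sqrt n$, and the speed is infinite unless $x_0=x_1$. No finite Sharpe ratio can translate a normal distribution.

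The experiments of Guo et al. (2020) have $x_0=5$, $v_0=0$ and $\theta=1$, where the criterion reduces to Dybvig's. Their target $\mathcal N(6,1)$ is efficient, which agrees with the absence of saving that they report. Their target $\mathcal N(6.5,1)$ needs a Sharpe ratio of $1.5$, or an input worth $0.5$.

### 6.2 A pair with two speeds

Let $\bar\rho_1$ be uniform on $(0,2)$, and let $\rho_0=\frac12(\delta_x+\delta_{x'})$ with $x>0$ and $x+1\le x'<2$. If there were a single block, with profile values $\alpha\le\alpha'$, then (10) would give

$$x'-x=\Phi\Big(\frac{\alpha'-\alpha-\vartheta}{\sqrt2}\Big)-\Phi\Big(\frac{\alpha-\alpha'-\vartheta}{\sqrt2}\Big)<1.$$

So the blocks are $(0,\frac12)$ and $(\frac12,1)$, with speeds $-\sqrt2\,\Phi^{-1}(x)$ and $-\sqrt2\,\Phi^{-1}(x'-1)$. For $x=\frac14$ and $x'=\frac74$, the two laws have the same mean, yet $\theta^*\approx0.95$.

### 6.3 Scaling a uniform distribution

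Let $\rho_0$ and $\bar\rho_1$ be uniform on $(0,1)$ and $(0,L)$, with $L>1$. Then (1) becomes $F_{n+1}=\min(1,L\,\varphi*\varphi*F_n)$, a recursion of Fisher–KPP type, and

$$\theta^*=2\sqrt{\log L}.$$

For the upper bound, $F_n(-sn)\le L^ne^{-ns^2/4}$ for $s>0$, so $\vartheta\le2\sqrt{\log L}$. Also $\vartheta\ge0$, by Theorem 1(b) with $\theta=0$. For the lower bound, Hölder's inequality shows that an attaining strategy satisfies

$$\mathbb E[X_1^{-\gamma}\mid X_0]\ge X_0^{-\gamma}\exp\Big(-\frac{\gamma\theta^2}{2(1+\gamma)}\Big),\qquad0<\gamma<1.$$

Taking expectations gives $\theta^2\ge2(1+\gamma)\log L$, and we let $\gamma\uparrow1$.

For $L=2$ we get $\theta^*\approx1.67$, whereas Dybvig's formula applied to the mean initial wealth gives only $0.95$.

Even at $\theta=\theta^*$, this target is not efficient. The strategy $H_t=X_t\nu_t/2$ yields $X_1=X_0e^{\theta N_\nu/2+3\theta^2/8}$, and $\mathbb P(X_1\le y)<\min(1,y/L)$ for all $y>0$. In contrast with Theorem 3(b), the least Sharpe ratio is set here by the lower tail alone.

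## 7 Conclusion

The least Sharpe ratio that carries one wealth distribution to another is the largest absolute speed of the Bass iteration between them. The limit of the iteration provides a feedback strategy. After a floor or a cap is applied to the initial wealth, it also provides the optimal cash flows and identifies the efficient targets. For random market coefficients we have proved only the necessary condition of Corollary 2. Exact criteria in that setting, or under leverage constraints, are not addressed here.

## A Appendices

### A.1 Proof of Proposition 1

(i) By the Cauchy–Schwarz inequality, $\mathbb E_{\mathbb Q}(\int_0^1\|H_t\|^2dt)^{1/2}<\infty$. So $\int H^\top d\tilde W$ is a $\mathbb Q$-martingale, and the middle term in (i) equals $\mathbb E_{\mathbb Q}[X_1\mid X_0=q_0(u)]$. This settles the case $\theta=0$.

Let $\theta>0$, and condition on $X_0=q_0(u)$. The variable $N_\nu$ remains standard normal, and $\xi$ is a strictly decreasing function of it. The Neyman–Pearson lemma gives

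$$g_{-\theta}(R_{m_u}(y))\le\mathbb Q(X_1\le y\mid X_0=q_0(u))\le g_\theta(R_{m_u}(y)).$$

Equality holds on the right only if $\{X_1\le y\}=\{\Phi(N_\nu)\le R_{m_u}(y)\}$ a.s. Integration in $y$ proves the inequalities and the statement on equality.

(ii) Let $s(u)$ be the smallest $s\in[-\theta,\theta]$ with $P_s(m_u)=p(u)$. Fix a unit vector $e^\perp$ orthogonal to $\nu$ in $L^2([0,1];\mathbb R^d)$. Put

$$e^{(s)}=\frac{s}{\theta^2}\,\nu+\sqrt{1-s^2/\theta^2}\;e^\perp,$$

with $e^{(0)}=e^\perp$ if $\theta=0$. The variable $N_s=\int_0^1(e^{(s)}_t)^\top dW_t$ is standard normal under $\mathbb P$, and it is normal with mean $-s$ and variance one under $\mathbb Q$.

Give rank $u$ the payoff $X_1=q_{m_u}(\Phi(N_{s(u)}))$. Its conditional law is $m_u$, and its conditional price is $p(u)$. Since $\nu$ is bounded, every square-integrable function $X_1$ of $(X_0,W)$ has a representation

$$X_1=\mathbb E_{\mathbb Q}[X_1\mid X_0]+\int_0^1H_t^\top d\tilde W_t,\qquad\mathbb E\int_0^1\|H_t\|^2dt<\infty.$$

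This is the solution of a linear backward equation (El Karoui et al. 1997). We complete the strategy with $C_t=t(q_0(u)-p(u))^+$ and $I_t=t(p(u)-q_0(u))^+$, which are square integrable by (3).

(iii) Necessity follows from (i). For sufficiency, average the plan over each interval on which $q_0$ is constant. By Jensen's inequality this preserves each of the two price inequalities. Then apply (ii), with $p(u)$ the point of $[P_\theta(m_u),P_{-\theta}(m_u)]$ nearest to $q_0(u)$. ∎

### A.2 Pairs that do not satisfy Assumption 1

The smoothed target $\bar\rho_1^{\,\varepsilon}=\bar\rho_1*\mathcal N(0,\varepsilon)$ has full support, so Theorem 1 applies to it for every $\rho_0$.

**Proposition 2.** *Let $\rho_0,\bar\rho_1\in\mathcal P$ be arbitrary. Then $\bar\rho_1$ is attainable if and only if $\bar\rho_1^{\,\varepsilon}$ is attainable for every $\varepsilon>0$. Hence the least Sharpe ratio is $\sup_{\varepsilon>0}\theta^*(\rho_0,\bar\rho_1^{\,\varepsilon})$. The same equivalence holds with saving only and with input only.*

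*Proof.* Let

$$\ell(x,m)=(P_\theta(m)-x)^++(x-P_{-\theta}(m))^+,$$

keeping only the relevant term in the one-sided cases. By Proposition 1, the target can be reached exactly when some coupling $\rho_0(dx)\pi_x(dy)$ of the two laws has $\int\ell(x,\pi_x)\,\rho_0(dx)=0$.

Convolution with $\mathcal N(0,\varepsilon)$ is a mixture of translations with mean zero. By Jensen's inequality it lowers $P_\theta$ and raises $P_{-\theta}$. This proves necessity.

Conversely, take a coupling of $\rho_0$ and $\bar\rho_1^{\,\varepsilon}$ with zero cost. Glue it to a coupling of $\bar\rho_1^{\,\varepsilon}$ and $\bar\rho_1$ at $L^2$ distance $\varepsilon$. By (3), the resulting coupling of $\rho_0$ and $\bar\rho_1$ has cost at most $2e^{\theta^2/2}\varepsilon$. So the infimum of the cost is zero.

Backhoff-Veraguas et al. (2019) prove that this infimum is attained whenever $\ell$ is bounded below, lower semicontinuous on $\mathbb R\times(\mathcal P,\mathcal W_2)$, and convex in its second argument. Our $\ell$ is nonnegative, continuous by (3), and convex in $m$. ∎
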